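# The Number of Optimal Pages under Information Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by the cost of producing personalized webpages, we ask how many different pages a seller needs in order to show every customer an optimal one. We use the logit model of Keskin, Li, and Li, in which $m$ product features have scores that are affine in $n$ customer attributes, and a page with $c$ features incurs an overload cost $g(c)$. We count the pages that are uniquely optimal for some customer, in the worst case over the scores. For fixed $n\ge1$, a linear cost gives order $m^n$ pages. We show that the cost $\log(1+c)$ gives order $m^{n+1}$, an order that no cost can exceed. With one attribute, convex costs give $O(m^{4/3})$ pages, whereas every cost $G(c/m)$ with $G$ fixed, smooth, and non-convex gives $\Omega(m^{5/3})$. For one attribute and concave costs, the exact maximum is $\lfloor (m+2)^2/4\rfloor$. Finally, we determine which smooth $G$ with $G''<0$ reach this maximum. If $G'$ has constant Schwarzian derivative, it is reached for every $m$. Otherwise, the count falls short by at least a constant factor for all large $m$.

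**Keywords:** information overload, binary logit, personalization, parametric optimization, $k$-sets.

## 1 Introduction

Personalization lets an online seller adapt a product page to each visitor. Every version of the page, however, has to be laid out, checked, and maintained. The number of versions that optimal personalization calls for is therefore a basic measure of its complexity.

Information overload affects this number because it ties the display decisions together: whether a photo is worth showing depends on how much else is on the page. Keskin, Li, and Li (henceforth KLL) capture this with a cost $g(c)$ for displaying $c$ features. They allow any increasing $g$, suggest convex examples, and show that an optimal page consists of the customer's highest-scoring features. We study how many such pages arise as the customer varies, and how the answer depends on the shape of $g$.

### 1.1 Motivating Example

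A seller has two texts, $T_1,T_2$, and two images, $I_1,I_2$. A customer puts weight $x\in[0,1]$ on text and $1-x$ on images. The scores of the four features are

$$x\log 5,\qquad x\log\tfrac95,\qquad (1-x)\log\tfrac73,\qquad (1-x)\log\tfrac{11}7 .$$

The seller maximizes the total displayed score minus the overload cost. If the cost is linear, each feature switches on or off at most once as $x$ increases, so at most five pages are needed. Now take $g(c)=\log(1+c)$, the form that Hick's (1952) law gives for decision time. Table 1 shows that nine pages are needed, one for every combination of a number of texts and a number of images.

**Table 1: Optimal Pages under Logarithmic Overload**

| Range of $x$ (rounded) | Optimal page | Length |
|---|---|---|
| 0 to 0.103 | $I_1,I_2$ | 2 |
| 0.103 to 0.182 | $I_1$ | 1 |
| 0.182 to 0.281 | empty | 0 |
| 0.281 to 0.364 | $T_1,I_1,I_2$ | 3 |
| 0.364 to 0.433 | $T_1,I_1$ | 2 |
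| 0.433 to 0.506 | $T_1,T_2,I_1,I_2$ | 4 |
| 0.506 to 0.594 | $T_1,T_2,I_1$ | 3 |
| 0.594 to 0.690 | $T_1$ | 1 |
| 0.690 to 1 | $T_1,T_2$ | 2 |

### 1.2 Our Setting

We fix the cost $g$, the number $m$ of product features, and the number $n$ of customer attributes. The *catalog* is the set of pages that are uniquely optimal for some customer. We study its largest size over all affine scores.

First, we show that logarithmic overload has the same effect on the order of this size as one additional customer attribute (Theorem 1). Second, we show that a polynomial increase over the linear case occurs for every cost $G(c/m)$ with $G$ fixed, smooth, and non-convex (Theorem 2).

Our main results concern one attribute and concave costs. We find the exact maximum, $\lfloor(m+2)^2/4\rfloor$ (Theorem 3). Among smooth $G$ with $G''<0$, we then characterize those that attain it, and show that all others miss it by at least a constant factor for large $m$ (Theorem 4). For instance, $\log(1+c)$ and $1-e^{-c}$ attain the maximum, but $\sqrt c$ does not. All proofs are in the appendix.

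### 1.3 Related Literature

KLL introduce the model and study the regret of learning its parameters. They do not count optimal pages. Their sorting property implies a bound of $O(m^{n+1})$ by a standard count of cells in a hyperplane arrangement. It does not indicate whether any cost comes close to that bound.

Counting optimal solutions is a classical topic in parametric optimization (Carstensen 1983). Under a hard cardinality constraint it becomes the $k$-set problem of discrete geometry; see Eppstein (1998) and, for a recent application, Cong et al. (2026). A set of $m$ points has $O(m^{4/3})$ $k$-sets in the plane (Dey 1998) and $O(m^{5/2})$ in three dimensions (Sharir et al. 2001). Recent preprints lower both exponents (OpenAI 2026, Cao et al. 2027), and the latter reports a planar bound of $m^{1+o(1)}$ due to Gu. Convex overload reduces to this problem. Our lower bounds show that non-convex overload can produce polynomially more solutions than any hard cardinality constraint.

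The closest objective functions appear in contract design. Dütting et al. (2021) bound the number of changes in an agent's best response by $O(m^2)$ for gross substitutes rewards. Feldman and Yashin (2025) give polynomial bounds for a larger class of rewards, and allow costs that are additive plus a function of cardinality. Their rewards are monotone, which for additive rewards means that all scores move in the same direction. With a concave cost, that case has at most $m+1$ pages. Our constructions use scores that move in opposite directions. To our knowledge, neither the tight counts below nor the classification of extremal costs has appeared before.

We borrow several ideas. Lemma 2 is a monotone comparative statics argument in the spirit of Topkis (1978). Sweeping repeatedly through one group of elements, as we do for Theorem 2, is a familiar device in parametric lower bounds (Carstensen 1983). The proof of Theorem 4 was suggested by the theorem of Graf and Sauer (1924) on hexagonal webs of lines. It leads to a functional equation known in the theory of means (Bajraktarević 1958, Kiss and Páles 2018), whose smooth case we solve directly.

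## 2 Problem Formulation

A customer has attributes $x\in\mathbb R^n$, where $n\ge1$. Product feature $i\in[m]$ has score $z_i(x)=\bar\Theta_i\cdot(1,x)$. A *page* is a set $A\subseteq[m]$, and its *length* is $|A|$. In the KLL model, the log-odds of a click are

$$\bar\alpha\cdot(1,x)+\sum_{i\in A}z_i(x)-\beta g(|A|),\qquad \beta>0 .$$

The first term does not depend on the page, and rescaling $\bar\Theta$ lets us take $\beta=1$. The seller therefore maximizes

$$W(A;x):=\sum_{i\in A}z_i(x)-g(|A|). \tag{1}$$

We call $x$ a *witness* of $A$ if $A$ is the unique maximizer of $W(\cdot\,;x)$. The catalog consists of the pages that have a witness. Let $N_g(m,n)$ be the largest size of the catalog over all $\bar\Theta$.

An affine change of attributes moves finitely many witnesses into any given ball, so a bounded customer population with nonempty interior gives the same worst case. If every neighborhood of a witness has positive probability, a seller who never shows the corresponding page incurs linear regret.

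We use three elementary facts throughout. First, $N_g$ does not change if we multiply $g$ by a positive constant or add an affine function to it. We therefore need not require that $g$ be increasing or vanish at zero. Second, a sufficiently small perturbation of $g$ and $\bar\Theta$ removes no page from the catalog. Third, let $h_k:=g(k)-g(k-1)$ be the marginal cost. If $x$ is a witness of a page $A$ of length $k$, then deleting, adding, or exchanging one feature gives

$$z_i(x)>h_k,\qquad z_j(x)<h_{k+1},\qquad z_i(x)>z_j(x)\qquad (i\in A,\ j\notin A). \tag{2}$$

In particular, some $\tau$ lies strictly below the scores in $A$ and strictly above the other scores. We call $(x,\tau)$ a *separating point* of $A$.

A *$k$-set* of a finite point set is a subset of size $k$ that a hyperplane strictly separates from the remaining points. Let $K_d(m)$ be the largest number of $k$-sets of $m$ points in $\mathbb R^d$, maximized over $1\le k<m$. The following benchmarks come from standard arguments.

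**Proposition 1.** (BENCHMARKS)

1. *For every $g$, $N_g(m,n)\le\sum_{r=0}^{n+1}\binom mr$.*
2. *If $g$ is linear, then $N_g(m,n)=\sum_{r=0}^{n}\binom mr$.*
3. *If $g$ is convex, then $N_g(m,n)\le K_{n+1}(2m)$. If $g$ is strictly convex and $m\ge2$, then also $N_g(m,n)\ge K_{n+1}(m)/2$.*

Thus convex costs, including the quadratic and exponential costs suggested by KLL, give $O(m^{4/3})$ pages for $n=1$ and $O(m^{5/2})$ pages for $n=2$.

Two of our results hold the shape of the cost fixed as $m$ grows. They use the following assumption.

**Assumption 1.** (SMOOTH PROFILE) *The cost is a positive multiple of $G(c/m)$, where $G$ does not depend on $m$, is continuous on $[0,1]$, and is infinitely differentiable on $(0,1)$.*

In this case we write $N_G(m,n)$. The assumption covers every power law $g(c)=c^\rho$ with $\rho>0$.

## 3 Counting Optimal Pages

We first show that the order of the general upper bound is attained.

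**Theorem 1.** (LOGARITHMIC OVERLOAD) *Let $g(c)=\log(1+c)$. For all nonnegative integers $p_0,\dots,p_n$ with sum $m$, we have $N_g(m,n)\ge\prod_{l=0}^n(p_l+1)$. Consequently, for $m\ge n+1$,*

$$\Big(\frac{m}{n+1}\Big)^{n+1}\le N_g(m,n)\le\Big(\frac{em}{n+1}\Big)^{n+1}.$$

In the construction, the features fall into $n+1$ categories with logarithmic returns, and the customer has a vector of weights on the categories. The cost exactly offsets the benefit of scaling up a page. The seller then chooses the page whose proportions best match the customer's weights, and every composition is the best match for someone.

This cancellation is special to the logarithm. However, strict concavity on any small part of a smooth profile already produces many pages.

**Theorem 2.** (NON-CONVEX OVERLOAD) *Suppose that Assumption 1 holds and that $G$ is not convex. For each fixed $n\ge1$, there is a constant $c_G>0$ such that $N_G(m,n)\ge c_G\,m^{n+2/3}$ for all sufficiently large $m$.*

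For one or two attributes, every non-convex smooth profile therefore has a polynomially larger worst-case catalog than every convex cost.

We now turn to one attribute and seek the exact count. Call a feature *rising* or *falling* according to the sign of the slope of its score. Under a concave cost, a catalog page turns out to be determined by its numbers of rising and falling features. The question is whether all pairs of numbers can occur.

**Theorem 3.** (EXACT MAXIMUM) *If $g$ is concave, then*

$$N_g(m,1)\le\Big\lfloor\frac{(m+2)^2}{4}\Big\rfloor .$$

*Equality holds if there are a constant $\kappa$ and a positive function $y$ on $[0,m]$ such that*

$$g''=-1/y^2\qquad\text{and}\qquad y''=\kappa y. \tag{3}$$

When $g''=-1/y^2$, the Schwarzian derivative of $g'$ equals $-2y''/y$. Condition (3) thus says that the marginal cost has constant Schwarzian derivative. Up to an affine change of variable, a positive factor, and an added affine function, its solutions are

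$$-t^2,\qquad \log t,\qquad -e^{-t},\qquad \log\sinh t,\qquad -\log\cosh t,\qquad \log\sin t .$$

They include $\log(1+c)$ and the saturating costs $1-e^{-\lambda c}$ with $\lambda>0$. Our last result shows that no other smooth profile with negative curvature attains the maximum, even asymptotically.

**Theorem 4.** (RIGIDITY) *Suppose that Assumption 1 holds and that $G''<0$ on $(0,1)$. Let $y=(-G'')^{-1/2}$.*

1. *If $y''/y$ is constant, then $N_G(m,1)=\lfloor(m+2)^2/4\rfloor$ for every $m$.*
2. *Otherwise, there is a $\delta>0$ such that $N_G(m,1)\le(\frac14-\delta)m^2$ for all sufficiently large $m$.*

For $g(c)=c^\rho$ with $0<\rho<1$, we have $y''/y=-\rho(2-\rho)/(4t^2)$. Hence all concave power laws fall under the second case.

To prove Theorem 4, we view the scores as lines in the plane. In a nearly maximal catalog, most rising lines nearly keep their ranks, and so do most falling lines. The height at which a rising and a falling line cross is then close to the marginal cost at the sum of their ranks. The nine crossings of three rising and three falling lines force a functional equation for $G'$.

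## 4 Numerical Study

### 4.1 Curvature in the Field Data

The field experiment of KLL compares four pages. The plain page received 12 clicks in 56 visits, the graphics page 12 in 51, the text page 20 in 58, and the combined page 11 in 54. In the model, the log-odds of the two single-feature pages, minus those of the other two pages, equal $\beta[g(2)-2g(1)+g(0)]$.

The estimate of this contrast is $0.842$, with standard error $0.637$. The 95% Wald interval is $[-0.41,\,2.09]$. The point estimate favors a convex cost, but these data do not rule out a concave one.

### 4.2 Size of the Catalog

Table 2 evaluates Proposition 1 and Theorems 1 and 3.

**Table 2: Worst-Case Number of Pages**

| $m$ | Linear, $n=1$ | Logarithmic, $n=1$ | Linear, $n=2$ | Logarithmic, $n=2$ |
|---|---|---|---|---|
| 10 | 11 | 36 | 56 | 80 to 176 |
| 20 | 21 | 121 | 211 | 448 to 1,351 |
| 50 | 51 | 676 | 1,276 | 5,508 to 20,876 |

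## 5 Concluding Remark

The shape of the overload cost does not affect the sorting rule for a single customer, but it can change the order of the number of pages needed for a population. Logarithmic overload gives the largest possible order. With one attribute, it also gives the exact maximum among concave costs, a property that Theorem 4 confines to six families among smooth profiles with negative curvature.

Our results concern exact optimality and worst-case scores. The loss from omitting an individual page may be small. We have not determined the order of growth for concave power laws, which lies between $m^{5/3}$ and $m^2$ for one attribute, nor the exact maximum for several attributes.

## References

Bajraktarević, M. (1958). Sur une équation fonctionnelle aux valeurs moyennes. *Glasnik Matematičko-Fizički i Astronomski*, 13:243–248.

Cao, Y., Qi, H., and Wang, H. (2027). An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions. *arXiv:2612.48367*.

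Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75.

Cong, Y., Xu, C., and Zhou, Y. (2026). Large-scale trade-off curve computation for incentive allocation with cardinality and matroid constraints. *arXiv:2609.20699*.

Dey, T. K. (1998). Improved bounds for planar $k$-sets and related problems. *Discrete & Computational Geometry*, 19:373–382.

Dütting, P., Ezra, T., Feldman, M., and Kesselheim, T. (2021). Combinatorial contracts. *arXiv:2109.14260*.

Eppstein, D. (1998). Geometric lower bounds for parametric matroid optimization. *Discrete & Computational Geometry*, 20:463–476.

Feldman, M. and Yashin, L. (2025). Ultra efficient contracts: Pushing the boundaries of tractable contract design. *arXiv:2506.18008*.

Graf, H. and Sauer, R. (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften*, 119–156.

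Hick, W. E. (1952). On the rate of gain of information. *Quarterly Journal of Experimental Psychology*, 4:11–26.

Keskin, N. B., Li, C., and Li, M. Information provision with information overload. Working paper.

Kiss, T. and Páles, Z. (2018). On a functional equation related to two-variable weighted quasi-arithmetic means. *Journal of Difference Equations and Applications*, 24:107–126.

OpenAI (2026). A power saving for planar halving lines. Preprint, github.com/openai/math.

Sharir, M., Smorodinsky, S., and Tardos, G. (2001). An improved bound for $k$-sets in three dimensions. *Discrete & Computational Geometry*, 26:195–204.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Recall that $m$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{r\le d}\binom mr$ open cells, with equality in general position.

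A separating point of a page lies in an open cell of the hyperplanes $\tau=z_i(x)$ in $\mathbb R^{n+1}$, and that cell determines the page. This proves part 1. If $g$ is linear with slope $h$, the catalog corresponds to the open cells of the hyperplanes $z_i(x)=h$ in $\mathbb R^n$. This proves part 2.

For the upper bound in part 3, perturb so that $h_1<\dots<h_m$ and the $2m$ points $\bar\Theta_i$ and $D_r:=(h_r,0,\dots,0)$ are distinct. Let $x$ be a witness of a page $A$ of length $k$. By (2), the functional $(1,x)$ strictly separates

$$\{\bar\Theta_i:i\in A\}\cup\{D_{k+1},\dots,D_m\}$$

from the other $m$ points. Different pages give different $m$-sets.

For the lower bound, take points $P_1,\dots,P_m\in\mathbb R^{n+1}$ and a value of $k$ attaining $K_{n+1}(m)$. Each $k$-set consists of the $k$ highest points for some linear functional with nonzero first coordinate. After possibly reflecting that coordinate, at least half of these functionals are positive multiples of vectors $(1,x)$. Set

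$$z_i(x)=\tfrac12(h_k+h_{k+1})+\varepsilon P_i\cdot(1,x).$$

For small $\varepsilon>0$, all scores at these finitely many $x$ lie in $(h_k,h_{k+1})$. By convexity, every optimal page there has length $k$, so the corresponding $k$-set is uniquely optimal. ∎

### A.2 Proof of Theorem 1

Choose positive numbers $a_0,\dots,a_n$ with sum one and with $a_0$ irrational. Put $x_0=1-x_1-\dots-x_n$. Category $l$ has $p_l$ features, with scores

$$z_{l,r}(x)=x_l\log\frac{a_l+r}{a_l+r-1},\qquad r\in[p_l].$$

Suppose that all $x_l$ are positive. The scores are strictly decreasing in $r$. Hence, among the pages with $i_l$ features from each category $l$, the unique best one takes the first $i_l$ features of each. Its value is

$$\sum_{l=0}^n x_l\log\pi_l(i)-\sum_{l=0}^n x_l\log a_l,\qquad\text{where}\quad \pi_l(i):=\frac{a_l+i_l}{1+i_0+\dots+i_n}.$$

Each $\pi(i)$ is a positive probability vector. These vectors are distinct. Indeed, since $a_0$ is irrational, $\pi_0(i)=\pi_0(i')$ forces equal denominators, and then $\pi(i)=\pi(i')$ gives $i=i'$.

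By Gibbs' inequality, $\sum_l x_l\log\pi_l$ is uniquely maximized over probability vectors at $\pi=(x_0,\dots,x_n)$. Therefore $\pi(i)$ gives a witness for the page with composition $i$, which proves the product bound.

Taking all $p_l\ge\lfloor m/(n+1)\rfloor$ gives the displayed lower bound. The upper bound follows from Proposition 1 and the inequality $\sum_{r\le d}\binom mr\le(em/d)^d$ for $d\le m$. ∎

### A.3 Proof of Theorem 2

We write $[0]=\emptyset$ and call the sets $[i]$ *initial segments*.

**Lemma 1.** (INITIAL SEGMENTS) *Suppose that $h_{k+1}>\dots>h_{k+w}$. Let $z_1,\dots,z_w$ be real numbers, put $d_l=z_l-h_{k+l}$, and suppose that $\{l:d_l>0\}=[i]$. Then every maximizer of $\sum_{l\in B}z_l-g(k+|B|)$ over $B\subseteq[w]$ is an initial segment. If no $d_l$ is zero, then $[i]$ is the unique maximizer.*

*Proof.* The $r$th smallest element of $B$ is at least $r$. Hence

$$\sum_{l\in B}z_l-g(k+|B|)+g(k)=\sum_{l\in B}z_l-\sum_{r=1}^{|B|}h_{k+r}\le\sum_{l\in B}d_l\le\sum_{l\in[i]}d_l .$$

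The first inequality is strict unless $B$ is an initial segment. Both are equalities for $B=[i]$. If no $d_l$ is zero, the second is strict for every other $B$. ∎

The construction uses blocks of $2w$ features, with $w$ of order $m^{2/3}$. Each block contributes $w^2-1$ pages.

**Step 1: thresholds.** Choose $t_0\in(0,1)$ with $G''(t_0)<0$. Take $g(c)=G(c/m)$ and $k_0=\lfloor t_0m\rfloor$. We have

$$h_k-h_{k+1}=m^{-2}\,\Gamma_m(k/m),\qquad \Gamma_m(t):=-\int_{-1}^1(1-|r|)\,G''(t+r/m)\,dr .$$

On a fixed neighborhood of $t_0$ and for all large $m$, $\Gamma_m$ is positive, and the first two derivatives of $\log\Gamma_m$ are bounded in absolute value by a constant $C>0$.

Let $w=\lfloor(m^2/(10C))^{1/3}\rfloor$, and let $\gamma_l=h_{k_0+l-1}-h_{k_0+l}>0$ for $|l|\le w$. The first and second differences of $\log\gamma_l$ are at most $C/m$ and $C/m^2$ in absolute value.

For $i\in[w]$ and $0\le l<w$, put $r_{il}=\gamma_{i-l}/\gamma_i$. For large $m$, the bounds above give $r_{il}\in[\frac12,2]$ and, for $i<w$, $|r_{i+1,l}-r_{il}|\le2Cl/m^2$. Define

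$$t_{ij}=\frac{i}{5w}+\sum_{l=0}^{j-1}r_{il},\qquad i\in[w],\ 0\le j\le w .$$

Since $\sum_{l<w}2Cl/m^2\le 1/(10w)$, we obtain

$$\frac1{10w}\le t_{i+1,j}-t_{ij}\le\frac3{10w},\qquad t_{1,j+1}-t_{1j}\ge\frac12 .$$

The thresholds are therefore ordered as $t_{1j}<\dots<t_{wj}<t_{1,j+1}$.

**Step 2: one block.** Call a feature *forced in* if its score exceeds $\max_k|h_k|$, and *forced out* if its score is below $-\max_k|h_k|$. Such a feature belongs to every optimal page or to none, respectively.

A block has $w$ rising features, with scores

$$z_i(x)=h_{k_0+i}+\gamma_i\Big(x_1-\frac i{5w}\Big).$$

These satisfy

$$z_i(x)-h_{k_0-j+i}=\gamma_i(x_1-t_{ij}). \tag{4}$$

The block also has $w$ falling features, with scores $M(s_j-x_1)$, where $t_{w,j-1}<s_j<t_{1j}$. For $1\le i<w$ and $0\le j\le w$, fix a *test value* of $x_1$ in $(t_{ij},t_{i+1,j})$. For large $M$, at this value exactly $w-j$ falling features are forced in, and the others are forced out.

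Suppose that all features outside the block are forced, with exactly $k_0-w$ of them forced in. Then Lemma 1 applies with $k=k_0-j$. By (4), the unique optimal page contains exactly the first $i$ rising features of the block. The test values thus give $w^2-1$ distinct pages.

**Step 3: assembly.** Let $\mu=\min(k_0,m-k_0)$, and set

$$R=\Big\lfloor\frac{\mu}{2w}\Big\rfloor,\qquad L=\Big\lfloor\frac{\mu}{2n}\Big\rfloor,\qquad F=Rw+(n-1)L\le\mu .$$

Take $R$ copies of the block, translated far apart along $x_1$. At a test value of one copy, every other copy has $w$ features forced in and $w$ forced out.

For each attribute $l\ge2$ and each $d\in[L]$, add two features with scores $\pm M(x_l-d)$. For large $M$, at each $x_l\in\{\frac12,\frac32,\dots,L+\frac12\}$ one feature of each pair is forced in and the other is forced out. The $L+1$ resulting selections are distinct.

Finally, add $k_0-F$ features that are always forced in and $m-k_0-F$ that are always forced out. There are now $m$ features. At every test point, exactly $k_0-w$ features outside the active copy are forced in, as Step 2 requires.

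A resulting page identifies the active copy, since only that copy shows some but not all of its rising features. The catalog therefore has at least $R(w^2-1)(L+1)^{n-1}=\Omega(m^{n+2/3})$ pages. ∎

### A.4 Proof of Theorem 3

Let $n=1$. After a perturbation, there are $p$ rising and $q$ falling features, with $p+q=m$. A page has *type* $(i,j)$ if it contains $i$ rising and $j$ falling features.

**Lemma 2.** (NESTING) *Let $g$ be concave. If the lengths of two catalog pages differ by at most one, then their sets of rising features are nested, and so are their sets of falling features.*

*Proof.* Let $A$ and $B$ have witnesses $x\le x'$. If a rising feature $e$ belongs to $A\setminus B$, then (2) gives

$$h_{|A|}<z_e(x)\le z_e(x')<h_{|B|+1}.$$

This is impossible, because $|A|\le|B|+1$ and $h$ is nonincreasing. Likewise, a falling feature $f\in B\setminus A$ would give $h_{|B|}<z_f(x')\le z_f(x)<h_{|A|+1}$. ∎

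In particular, there is at most one catalog page of each type. The catalog thus has at most $(p+1)(q+1)\le\lfloor(m+2)^2/4\rfloor$ pages. For equality, we use the following criterion.

**Lemma 3.** (REALIZATION) *Let $g$ be strictly concave and $p+q=m$. Let $u_0<\dots<u_p$ and $v_0>\dots>v_q$ have pairwise distinct sums $u_i+v_j$. Suppose that*

$$g(i+j)=\Phi(u_i+v_j)+\phi_i+\psi_j\qquad(0\le i\le p,\ 0\le j\le q), \tag{5}$$

*where $\Phi$ is differentiable and strictly convex on an open interval containing these sums. Then $N_g(m,1)\ge(p+1)(q+1)$.*

*Proof.* Give rising feature $i$ the score $z_i(x)=(u_i-u_{i-1})x+\phi_i-\phi_{i-1}$. Give falling feature $j$ the score $(v_j-v_{j-1})x+\psi_j-\psi_{j-1}$. Let $A_{ij}$ consist of the first $i$ rising and the first $j$ falling features. Up to a term independent of $(i,j)$,

$$W(A_{ij};x)=(u_i+v_j)x-\Phi(u_i+v_j).$$

Hence $A_{ij}$ is the unique best of these pages at $x=\Phi'(u_i+v_j)$.

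It remains to show that every optimal page has this form. For fixed $j$,

$$z_i(x)-h_{i+j}=W(A_{ij};x)-W(A_{i-1,j};x)=(u_i-u_{i-1})(x-t_{ij}),$$

where $t_{ij}$ is the slope of the chord of $\Phi$ over $[u_{i-1}+v_j,\,u_i+v_j]$. These slopes increase with $i$, so the expression is positive on an initial segment of indices. By Lemma 1 with $k=j$, the rising features of any optimal page with $j$ falling features form an initial segment. Replacing $x$ by $-x$ gives the same conclusion for the falling features. ∎

Now assume (3), and let $p=\lfloor m/2\rfloor$ and $q=m-p$. We verify the hypotheses of Lemma 3.

**Step 1: two identities.** Extend $y$ to $\mathbb R$ as a solution of $y''=\kappa y$. It is positive on $(-\eta,m+\eta)$ for some $\eta>0$. Let $S$ be the solution with $S(0)=0$ and $S'(0)=1$, which is odd. The quantity $\Delta=(y')^2-\kappa y^2$ is constant. For all real $o,s,t$,

$$S'(s)y(o+s)-S(s)y'(o+s)=y(o), \tag{6}$$

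$$y(o)y(o+s-t)=y(o+s)y(o-t)+\Delta S(s)S(t). \tag{7}$$

Identity (6) is the constancy of the Wronskian. Both sides of (7) solve the differential equation in each of $s$ and $t$, and they agree when $s=0$ or $t=0$. Their difference is therefore a multiple of $S(s)S(t)$. The multiple is zero, because both sides have mixed derivative $-\kappa y(o)^2$ at the origin.

**Step 2: the representation.** Take $a,b\in(0,\eta)$ and put $o=q+b-a$. For $s\in[a,p+a]$ and $t\in[b,q+b]$, the points $o$, $o+s$, and $o-t$ lie in $(-\eta,m+\eta)$, and $o+s-t\in[0,m]$. By (6),

$$\xi(s):=\frac{S(s)}{y(o+s)}=\int_0^s\frac{y(o)\,dr}{y(o+r)^2},\qquad \zeta(t):=\frac{S(t)}{y(o-t)}=\int_0^t\frac{y(o)\,dr}{y(o-r)^2}.$$

Both functions are positive and strictly increasing on these ranges. By (7),

$$1+\Delta\xi(s)\zeta(t)=\frac{y(o)\,y(o+s-t)}{y(o+s)\,y(o-t)}>0 .$$

On the interval where $1+\Delta e^v>0$, define $\Phi(v)=\Delta^{-1}\log(1+\Delta e^v)$, with $\Phi(v)=e^v$ if $\Delta=0$. Then $\Phi''(v)=e^v/(1+\Delta e^v)^2>0$, and

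$$\partial_s\partial_t\,\Phi\big(\log\xi(s)+\log\zeta(t)\big)=\frac{\xi'(s)\zeta'(t)}{(1+\Delta\xi(s)\zeta(t))^2}=\frac1{y(o+s-t)^2}=\partial_s\partial_t\,g(o+s-t).$$

The two differentiated functions thus differ by a function of $s$ plus a function of $t$. Substituting $s=i+a$ and $t=q-j+b$ gives (5), with

$$u_i=\log\xi(i+a),\qquad v_j=\log\zeta(q-j+b).$$

**Step 3: distinct sums.** The equality $u_i+v_j=u_{i'}+v_{j'}$ is equivalent to the vanishing of

$$\begin{aligned}E(a,b):={}&S(i+a)\,S(q-j+b)\,y(q+i'+b)\,y(j'-a)\\&-S(i'+a)\,S(q-j'+b)\,y(q+i+b)\,y(j-a).\end{aligned}$$

This function is real analytic on all of $\mathbb R^2$. By (6) with $o=0$, the ratio $S/y$ is strictly increasing on $[0,m]$, so $S(s)\ne0$ for $0<|s|\le m$. If $i\ne i'$, then

$$E(-i,b)=-S(i'-i)\,y(i+j)\,S(q-j'+b)\,y(q+i+b)$$

is not identically zero. If $j\ne j'$, the same is true of

$$E(a,j-q)=-S(j-j')\,y(i+j)\,S(i'+a)\,y(j-a).$$

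Each of the finitely many coincidences therefore occurs only on a null set of $(a,b)$. Choose $(a,b)\in(0,\eta)^2$ outside these sets and apply Lemma 3. ∎

### A.5 Proof of Theorem 4

Suppose first that $y''=\kappa y$ on $(0,1)$, and extend $y$ to $\mathbb R$ as a solution. A zero of $y$ at an endpoint would be simple. Then $G''=-1/y^2$ would make $G$ unbounded there, contrary to Assumption 1. Hence $y>0$ on $[0,1]$, and Theorem 3 gives part 1.

For part 2, suppose that there are catalogs of size $(\frac14-o(1))m^2$ along a sequence $m\to\infty$. We show that $y''/y$ is constant. Take $g(c)=mG(c/m)$ and write $H=G'$. Then $h_k$ is strictly decreasing in $k$, and $h_k\to H(t)$ whenever $k/m\to t\in(0,1)$.

As before, there are $p$ rising and $q$ falling features. By Lemma 2, $p/m$ and $q/m$ tend to $\frac12$, and all but $o(m^2)$ types occur in the catalog.

**Step 1: cells and crossings.** Call $(i,j)\in[p]\times[q]$ a *good cell* if the four types

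$$(i-1,j-1),\quad(i,j-1),\quad(i-1,j),\quad(i,j)$$

all occur. The number $D$ of other cells is $o(m^2)$. By Lemma 2, the four pages of a good cell are $B$, $B\cup\{e\}$, $B\cup\{f\}$, and $B\cup\{e,f\}$, with $e$ rising and $f$ falling. We call $e$ and $f$ its *labels*.

For any rising $e$ and falling $f$, let $T_{ef}$ be the height at which their score lines cross. Thus

$$T_{ef}=\min_x\max\{z_e(x),z_f(x)\}=\max_x\min\{z_e(x),z_f(x)\}.$$

For the labels of a good cell, applying (2) to $B$ and to $B\cup\{e,f\}$ gives

$$h_{i+j}<T_{ef}<h_{i+j-1}. \tag{8}$$

Separating points of the four pages lie in the four open sectors formed by the two lines, so their convex hull contains the crossing. For any other feature $l$, the affine function $z_l(x)-\tau$ has the same strict sign at all four points. Hence the lines of $B$ pass strictly above the crossing, and all lines outside $B\cup\{e,f\}$ pass strictly below it.

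This has two consequences. First, the pair $(e,f)$ determines its cell. Second, $T_{ef}$ is the $j$th largest of the heights $T_{ef'}$ over falling $f'$, and it is not tied. This is because a falling line $f'$ passes above the crossing exactly when $T_{ef'}>T_{ef}$. In particular, $e$ labels at most one good cell in each *row*, by which we mean the cells with a given $j$.

**Step 2: ranks are nearly constant.** If $e$ labels a good cell $(i,j)$, put $i_e(j)=i$. Let $d_e$ be the number of rows in which $e$ labels no good cell. Let $b_j$ be the number of cells in row $j$ that are not good. Then $\sum_ed_e=\sum_jb_j=D$.

Suppose that $e$ labels good cells $(i,j)$ and $(i',j+r)$, with $r\ge1$. The second crossing is lower than the first. By (8), $h_{i'+j+r}<h_{i+j-1}$, and hence $i'\ge i-r$. If $r=1$, equality is impossible: the first cell says that the page of type $(i-1,j)$ omits $e$, whereas the second would say that it contains $e$. In all cases, therefore, $i-i'\le2(r-1)$.

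Summing over successive rows in which $e$ is a label gives

$$i_e(j)-i_e(j')\le2d_e\qquad\text{whenever } j<j' \text{ and both are defined}. \tag{9}$$

In each row $j$, extend $e\mapsto i_e(j)$ arbitrarily to a bijection from the rising features to $[p]$. This assigns $b_j$ new values. The differences between two bijections sum to zero, so for $j<j'$, (9) gives

$$\sum_e|i_e(j)-i_e(j')|=2\sum_e\big(i_e(j)-i_e(j')\big)^+\le4D+2m(b_j+b_{j'}).$$

Choose a row $j_0$ with $b_{j_0}\le D/q$, and define the *rank* $\sigma(e)=i_e(j_0)$. Summing over rows gives

$$\sum_j\sum_e|i_e(j)-\sigma(e)|\le8mD .$$

The symmetric argument gives a bijective ranking $\sigma(f)\in[q]$ of the falling features with the same bound. Consequently,

$$\sum_{\text{good cells}}|i+j-\sigma(e)-\sigma(f)|\le16mD, \tag{10}$$

where $e$ and $f$ denote the labels of the cell $(i,j)$.

**Step 3: six lines.** Choose $\varepsilon=\varepsilon_m\to0$ with $\varepsilon\ge1/m$ and $16D\le\varepsilon^2m^2$. Call a rising–falling pair *regular* if it labels a good cell whose summand in (10) is at most $\varepsilon m$. Distinct good cells have distinct label pairs. Hence, for large $m$, at most $D+\varepsilon m^2\le2\varepsilon m^2$ pairs are not regular.

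Fix distinct $s_1,s_2,s_3\in(0,1)$. For each $r$, choose a rising feature $e_r$ and a falling feature $f_r$, independently and uniformly among those with rank within $\varepsilon^{1/3}m$ of $ms_r/2$. For large $m$, each choice has at least $\varepsilon^{1/3}m$ candidates. The probability that one of the nine pairs $(e_r,f_l)$ is not regular is at most $18\varepsilon^{1/3}<1$. We may therefore choose all nine to be regular. By (8),

$$T_{rl}:=T_{e_rf_l}\longrightarrow H\Big(\frac{s_r+s_l}2\Big)\qquad(r,l\in[3]).$$

Write the line of $e_r$ as $x=\lambda_r\tau-\mu_r$ and the line of $f_l$ as $x=-\lambda'_l\tau+\mu'_l$, where $\lambda_r,\lambda'_l>0$. Their crossing satisfies $T_{rl}(\lambda_r+\lambda'_l)=\mu_r+\mu'_l$. Eliminating the intercepts gives

$$T_{rl}(\lambda_r+\lambda'_l)+T_{lr}(\lambda_l+\lambda'_r)=T_{rr}(\lambda_r+\lambda'_r)+T_{ll}(\lambda_l+\lambda'_l).$$

Divide by $\sum_r(\lambda_r+\lambda'_r)$ and pass to a subsequence along which the six normalized coefficients converge. Let $\omega_r$ be the limit of the normalized $\lambda_r+\lambda'_r$. The $\omega_r$ are nonnegative, sum to one, and satisfy

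$$H\Big(\frac{s_r+s_l}2\Big)(\omega_r+\omega_l)=H(s_r)\omega_r+H(s_l)\omega_l . \tag{11}$$

**Step 4: the functional equation.** For $s\ne t$, define

$$Q(s,t)=\frac{H(s)-H(\frac{s+t}2)}{H(\frac{s+t}2)-H(t)} .$$

This is a ratio of two averages of $H'<0$, so it extends to a smooth positive function on $(0,1)^2$. Equation (11) says that $\omega_l=Q(s_r,s_l)\,\omega_r$. All three weights are therefore positive, and

$$Q(s_1,s_2)\,Q(s_2,s_3)=Q(s_1,s_3).$$

The triple was arbitrary, so by continuity this holds for all triples in $(0,1)$. Put $u(t)=Q(\frac12,t)$ and $v=Hu$. Then $Q(s,t)=u(t)/u(s)$, which rearranges to

$$v(t+d)+v(t-d)=H(t)\,[u(t+d)+u(t-d)].$$

Differentiating two and four times in $d$ at $d=0$ gives

$$v''=Hu'',\qquad v''''=Hu''''.$$

The first identity reads $H''u+2H'u'=0$. Hence $H'u^2$ is constant, and $u$ is a positive multiple of $y$.

Let $\kappa(t)=u''(t)/u(t)$. The first identity also gives $v''=\kappa v$. The second then becomes

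$$0=(\kappa v)''-H(\kappa u)''=\kappa''(v-Hu)+2\kappa'(v'-Hu')+\kappa(v''-Hu'')=2\kappa'H'u .$$

Since $H'u\ne0$, the function $\kappa=y''/y$ is constant. This proves part 2 by contraposition. ∎
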